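# Loss Pumps: A Tight Stationarity Floor for Normalized ROWA and Periodic Orbits for the FAMO Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-oriented methods in Multi-Task Learning (MTL) choose task weights from loss values alone. ROWA, a recent method of this kind, states an $O(1/\sqrt T)$ rate to Pareto stationarity for an unnormalized update, while its practical algorithm normalizes the loss feedback. We study how far such guarantees extend for deterministic, bounded, smooth nonconvex losses. Our tool is a *loss pump*: an instance on which every step lowers the currently weighted loss, yet no iterate approaches Pareto stationarity.

With gradient steps of size $\eta\le 1/L$ and a weight step $\beta\lesssim\eta L$, the worst-case mean squared stationarity gap of normalized ROWA over $T\ge1/(\eta L)$ steps is $\Theta(1/(\eta T)+\beta/\eta)$. This holds for every number of tasks, fairness parameter and preference. Thus $1/\sqrt T$ is exact for $\beta\asymp1/\sqrt T$, and a constant $\beta$ in this range does not converge. A floor also holds under Adam, and for every slow rule that can be steered by the direction of the loss changes alone.

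For permutation-symmetric Riemannian weight updates in continuous time, we show that convergence on all instances is equivalent to bounded regret against uniform weights. The FAMO flow fails this test. It has non-stationary periodic orbits for three or more tasks, at any decay rate.

## 1 Introduction

MTL trains one model on $K$ losses, and the weights given to those losses decide which tasks make progress. Methods such as MGDA (Désidéri, 2012) and FairGrad (Ban & Ji, 2024) compute the weights from all $K$ task gradients, which is expensive.

A cheaper approach reads the weights off the observed loss changes. FAMO (Liu et al., 2023) takes a gradient step on softmax logits. ROWA (Anonymous, 2027) takes a mirror descent step that includes an $\alpha$-fairness target and a Weighted-Chebyshev preference. Its Theorem 1 gives a mean squared stationarity measure of $O(1/\sqrt T)$ for a weight step $\beta=O(1/\sqrt T)$.

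However, that theorem concerns an unnormalized update. ROWA's Algorithm 1 divides the feedback by its mean magnitude so that it can be combined with Adam, and this version is not analyzed. The analysis of FAMO identifies the fixed points of its continuous limit but does not show that they are approached. Fixed weights, meanwhile, achieve $O(1/T)$. This leads to the following question:

*Which ways of adapting weights from loss feedback preserve convergence, and what do the others cost?*

We answer it for two broad classes of rules by constructing loss pumps. While a rule watches one weighted loss, the landscape can raise a different weighted loss at no cost. If the rule can be led cheaply between two weightings, this can be repeated forever. Our contributions are as follows.

- **A lower bound for magnitude-blind rules.** Consider a deterministic rule whose weights move slowly and can be led between two values in $n$ steps by loss changes of any size. Under gradient descent it has a squared stationarity floor $\Omega(1/(\eta n))$, already in dimension $K$ (Theorem 1). The rule may have arbitrary memory.
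- **The exact rate of normalized ROWA.** For $\beta\lesssim\eta L\le1$ and $T\ge1/(\eta L)$, its worst-case rate under gradient descent is $\Theta(1/(\eta T)+\beta/\eta)$. Under Adam with a small stabilizer and $\beta=\eta$, the gap can stay above a constant however small $\eta$ is (Theorem 2).
- **A criterion for unnormalized rules.** A symmetric Riemannian rule converges on all instances in continuous time exactly when one explicit differential form is closed (Theorem 3). The FAMO flow converges for two tasks with losses bounded away from zero, and can cycle for every $K\ge3$. Discrete FAMO also fails for small $\eta$ when its decay is $O(\eta)$ (Theorem 4).

## 2 Related Works

**Convergence of task weighting.** Hu et al. (2026) give convergence conditions for rules that aggregate task gradients. Zhou et al. (2022) show that gradient noise can make such rules fail, and repair them by slowing the weights. Our examples have no noise, and they show that slowing the weights is all that helps a normalized rule. The single-task lower bound of Carmon et al. (2020) has order $1/T$. We know of no larger lower bound for ROWA and no earlier non-convergence example for FAMO.

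**Regret and closed loops.** Cheung & Piliouras (2021) connect bounded regret with passivity. Gunasekar et al. (2020) identify mirror descent with Riemannian flow in a Hessian metric. Hennes et al. (2019) observe linear regret for softmax gradient updates with three actions. Barakat et al. (2026) and Soleymani et al. (2026) turn nonzero circulation around a loop into linear regret, and Section 5 uses their idea. In those results an adversary chooses the costs freely. Here the costs must be increments of fixed bounded losses along the method's own descent path, and convergence turns out not to require a Hessian metric.

**Counterexample techniques.** Prescribing the iterates and then interpolating a function through them follows Cartis et al. (2010). Reddi et al. (2018) exploit the loss of magnitude information under normalization in their counterexample to Adam.

**Notations.** $\Delta$ is the probability simplex in $\mathbb R^K$, $\bar v=\mathbf 1/K$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The norm $\|\cdot\|$ is Euclidean and $e_j$ is a standard basis vector. Logarithms, exponentials, quotients and the product $\odot$ act entrywise.

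## 3 Preliminaries

### 3.1 Loss-Oriented Weighting Rules

Let $\ell(\theta)=(l_1(\theta),\dots,l_K(\theta))$ with $K\ge2$, and let $G(\theta)$ have columns $\nabla l_i(\theta)$. An *instance* is a starting point together with losses satisfying ROWA's assumption.

**Assumption 1.** Each $l_i:\mathbb R^d\to(0,C)$ has an $L$-Lipschitz gradient.

The Pareto stationarity gap is
$$\mathcal P(\theta)=\min_{q\in\Delta}\|G(\theta)q\|.$$
A *rule* is a deterministic map from the loss history $\ell_1,\dots,\ell_t$, where $\ell_t=\ell(\theta_t)$, to weights $v_t\in\Delta$. The optimizer receives $G_tv_t$, where $G_t=G(\theta_t)$. Gradient descent (GD) sets $\theta_{t+1}=\theta_t-\eta G_tv_t$. Our lower bounds are for $\mathcal P(\theta_t)$, so they also hold for ROWA's larger measure $\|G_tv_t\|$.

By *normalized ROWA* we mean the weight update of ROWA's Algorithm 1. Its weights are $Kv_t$, and we absorb the factor $K$ into the optimizer's parameters. In terms of the logits $y_t=\Pi\log v_t$, the update is
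$$y_{t+1}=y_t+\beta\big(\psi(y_t,\ell_t)-\Pi\hat u_t\big),\tag{1}$$
where
$$u_t=\ell_t\odot\log\frac{\ell_t}{\ell_{t+1}},\qquad \hat u_t=\frac{Ku_t}{\|u_t\|_1},\qquad \psi(y,\ell)=K\,\Pi\,\mathrm{softmax}\Big(\frac{\log c(\ell)-y}{\alpha}\Big)-\gamma y,$$
and $c(\ell)=r\odot\mathrm{softmax}(r\odot\ell/\tau)$. We set $\hat u_t=0$ if $u_t=0$. The parameters are the fairness level $\alpha\in(0,\infty]$, a positive preference $r\in\Delta$, a smoothing parameter $\tau>0$, a decay $\gamma\ge0$, and positive initial weights $v_1$.

### 3.2 What Slow Weights Guarantee

Call a rule **$\delta$-slow** if $\|v_{t+1}-v_t\|_1\le\delta$ along every loss history. For GD with $\eta\le1/L$, smoothness gives $\frac\eta2\|G_tv_t\|^2\le\langle v_t,\ell_t-\ell_{t+1}\rangle$. Summation by parts gives
$$\sum_{t=1}^T\langle v_t,\ell_t-\ell_{t+1}\rangle\le C+\sum_{t=2}^T\big\langle v_t-v_{t-1},\ell_t-\tfrac C2\mathbf 1\big\rangle\le C+\tfrac12\delta CT.$$
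Every $\delta$-slow rule therefore satisfies
$$\frac1T\sum_{t=1}^T\|G_tv_t\|^2\le\frac{2C}{\eta T}+\frac{\delta C}{\eta}.\tag{2}$$
This elementary bound holds even if the weights move in the worst possible direction. We will show that normalized ROWA does no better.

## 4 The Loss Pump Construction

Section 4.1 describes the construction and Section 4.2 states the resulting bounds. Proofs are in Appendices A–C.

### 4.1 Design of the Hard Instance

**Step 1) Realizing a loss history.** A rule sees only losses, so we may design its loss history first and build the landscape afterwards.

**Lemma 1.** *Let $x_1<x_2<\cdots$ tend to infinity, with $s_t=x_{t+1}-x_t\le h$. Let $\ell_t\in\mathbb R^K$, $v_t\in\Delta$ and $a_t=(\ell_{t+1}-\ell_t)/s_t$. Suppose that for all $t$,*
$$\|a_t\|_\infty\le B,\qquad\|a_{t+1}-a_t\|_\infty\le Bs_t/h,\qquad\|v_{t+1}-v_t\|_\infty\le s_t/h.$$
*Then there are functions $l_1,\dots,l_K$ on $\mathbb R^K$ with $(3K+1)B/h$-Lipschitz gradients such that, at $\theta_t=x_te_1$,*
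$$\ell(\theta_t)=\ell_t,\qquad G_tv_t=\langle v_t,a_t\rangle e_1,\qquad\mathcal P(\theta_t)\ge\frac{|\langle v_t,a_t\rangle|}{2\sqrt K}.$$
*Every value of $l_i$ is within $KBh$ of the interval $[\inf_t\ell_{t,i},\sup_t\ell_{t,i}]$.*

**Step 2) Refilling the losses.** It remains to find a bounded, slowly varying history with $\langle v_t,a_t\rangle=-\varepsilon$ forever. When the weights equal $v$, any loss displacement in $v^\perp$ is free. For two distinct weight vectors, these hyperplanes together span $\mathbb R^K$. We therefore need only the following property.

**Definition 1.** Let $Q=\ell^*+[-R,R]^K\subset(0,C)^K$. A rule is **$n$-steerable on $Q$**, with constants $\rho,M>0$, if there are $v^+,v^-\in\Delta$ and maps $d^+,d^-:\Delta\to\mathbb R^K$ with the following properties.

1. $\|v^+-v^-\|_\infty=\rho$.
2. For all $v,v'\in\Delta$, we have $\langle v,d^\pm(v)\rangle=1$, $\|d^\pm(v)\|_\infty\le M$ and $\|d^\pm(v)-d^\pm(v')\|_\infty\le M\|v-v'\|_1$.
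3. Take any history in $Q$ starting at $\ell^*$, and a time $t$ with $t=1$ or $\|v_t-v^\mp\|_1\le\rho/6$. If $\ell_k-\ell_{k+1}$ is a positive multiple of $d^\pm(v_k)$ for $t\le k<t+n$, then $\|v_k-v^\pm\|_1\le\rho/12$ for some $k\in[t,t+n]$.

**Remark 1.** The multiples in item 3 may be arbitrarily small, which is what normalization permits. The pump moves the weights using small loss changes. It then refills the losses using large changes, to which a slow rule cannot react in time.

### 4.2 Finite-Time Pareto Stationarity Lower Bounds

Call an optimizer *$(\varepsilon,s)$-steady* if it moves by $se_1$ at each step as long as every gradient it has received equals $-\varepsilon e_1$. GD is steady with $s=\eta\varepsilon$. Bias-corrected Adam with stabilizer $\varepsilon_0>0$ is steady with $s=\eta\varepsilon/(\varepsilon+\varepsilon_0)$, for any momentum parameters.

**Theorem 1.** *For all $K,\rho,M$ there is $c_0>0$ with the following property. Let a rule be $\delta$-slow with $\delta\le c_0$, and $n$-steerable on $Q$ with constants $\rho,M$. Let $\varepsilon,s>0$ satisfy*
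$$ns\varepsilon\le c_0R,\qquad n\delta^2\varepsilon\le c_0Ls.\tag{3}$$
*Then there is an instance on $\mathbb R^K$ on which the rule, with any $(\varepsilon,s)$-steady optimizer, has $\mathcal P(\theta_t)\ge\varepsilon/(2\sqrt K)$ for all $t$. In particular, for GD with $n\delta^2\le c_0\eta L$, there is an instance with*
$$\mathcal P(\theta_t)^2\ge\frac{c_0R}{4K\eta n}\qquad\text{for all }t.$$

Normalized ROWA is $O(\beta)$-slow and $O(1/\beta)$-steerable, so this matches (2).

**Theorem 2.** *Fix $K,\alpha,r,\tau,\gamma,v_1$ and $C$. There are $c_1,c_2>0$, depending only on these, such that normalized ROWA satisfies the following.*

*(a) Use GD with $\eta L\le1$ and $0<\beta\le c_1\eta L$. Then some instance has $\mathcal P(\theta_t)^2\ge c_1\beta/\eta$ for all $t$. For every $T\ge1/(\eta L)$,*
$$c_1\Big(\frac1{\eta T}+\frac\beta\eta\Big)\le\sup\frac1T\sum_{t=1}^T\mathcal P(\theta_t)^2\le\sup\frac1T\sum_{t=1}^T\|G_tv_t\|^2\le c_2\Big(\frac1{\eta T}+\frac\beta\eta\Big),$$
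*where the suprema are over all instances.*

*(b) Use bias-corrected Adam with $0<\beta\le c_1$ and $\varepsilon_0\le c_1\eta L/\beta$. Then some instance has*
$$\mathcal P(\theta_t)\ge c_1\min\{\beta/\eta,\ \eta L/\beta\}\qquad\text{for all }t.$$

For fixed $\eta$ and $\beta\asymp1/\sqrt T$, part (a) gives exactly $\Theta(1/\sqrt T)$. Within the range of (a), an $O(1/T)$ rate requires $\beta=O(1/T)$, so that the weights travel only a bounded distance during the whole run. Theorem 2 does not contradict ROWA's theorem, which concerns the unnormalized update.

## 5 Which Unnormalized Rules Converge

Removing the normalization is not sufficient either. Consider the continuous-time system
$$\dot\theta=-G(\theta)v,\qquad\dot v=\Sigma(v)\,\dot\ell+F(v),\tag{4}$$
where $\dot\ell=\frac{d}{dt}\ell(\theta)$ and $v$ lies in the open simplex. The matrix $\Sigma(v)$ is symmetric positive semidefinite with kernel $\mathrm{span}(\mathbf 1)$, and $F(v)\in\mathbf 1^\perp$ is a drift such as weight decay. Both are smooth and equivariant under permutations of the tasks. We call this a *symmetric Riemannian rule*. Entropic mirror descent has $\Sigma=\beta J$, where $J(v)=\mathrm{diag}(v)-vv^\top$.

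Using the pseudo-inverse $\Sigma^+$, define the one-form
$$\omega_v(x)=\langle\bar v-v,\Sigma(v)^+x\rangle,\qquad x\in\mathbf 1^\perp.$$
If $F=0$, the regret against $\bar v$ for the costs $-\dot\ell$ is $\int\langle\bar v-v,\dot\ell\rangle\,dt=\int\omega$. It is bounded over all smooth cost paths exactly when $\omega$ is closed, as the proof below shows.

**Theorem 3.** *Consider a symmetric Riemannian rule and any positive initial weights $v(0)$.*

*(a) If $\omega$ is closed and $F=0$, there is a function $D\ge0$, depending only on $\Sigma$, such that on every instance*
$$\int_0^T\|G(\theta)v\|^2dt\le C+D(v(0))$$
*for as long as the weights stay positive.*

*(b) If $\omega$ is not closed, then for every drift $F$ there is a $C^\infty$ instance on $\mathbb R^{K+2}$, for some $C$ and $L$, on which $(\theta(t),v(t))$ is periodic and $\min_t\mathcal P(\theta(t))>0$.*

ROWA motivates its update by regret minimization. Theorem 3 provides a converse: in this class, bounded regret against one particular comparator is necessary as well as sufficient.

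**Remark 2.** The criterion is weaker than being mirror descent. Let $D_0(v)=\mathrm{KL}(\bar v\|v)$ and $\Sigma=J/(1+D_0)$. Then $\omega=-(1+D_0)\,dD_0$ is closed. For $K\ge3$, however, $\Sigma^+dv=(1+D_0)\,d(\Pi\log v)$ is not closed, so the metric is not a Hessian.

FAMO keeps logits $\xi$, initially $0$, and sets $z=\mathrm{softmax}(\xi)$ and $v\propto z/\ell$. With $\lambda=\log\ell$, its published algorithm combines GD with
$$\xi_{t+1}=\xi_t+\beta J(z_t)(\lambda_{t+1}-\lambda_t)-\beta\gamma\xi_t.\tag{5}$$
The *FAMO flow* is $\dot\theta=-Gv$, $\dot\xi=\beta J(z)\dot\lambda-\gamma\xi$. Liu et al. (2023) state it with $\beta=1$.

**Theorem 4.** *Fix $\beta>0$.*

*(a) Let $\gamma\ge0$. If $K=2$ and the losses are at least $l_{\min}>0$, the FAMO flow satisfies $\int_0^\infty\|Gv\|^2dt\le C\log(C/l_{\min})$. If $K\ge3$, there is a $C^\infty$ instance on which it is periodic with $\min_t\mathcal P(\theta(t))>0$.*

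*(b) Let $K\ge3$ and $\gamma_0\ge0$. There are $C,L,\varepsilon,\eta_0>0$ such that, for every $\eta\le\eta_0$ and $0\le\gamma\le\gamma_0\eta$, discrete FAMO has $\mathcal P(\theta_t)\ge\varepsilon$ for all $t$ on some instance with constants $C,L$.*

The proofs are in Appendices D and E.

## 6 Conclusion

In the slow-weight regime, normalized ROWA has the same worst-case rate as weights that move arbitrarily at the same speed. Among symmetric Riemannian rules without drift, bounded regret against uniform weights decides convergence in continuous time. The FAMO flow fails from three tasks onward.

The examples are nonconvex and tailored to the hyperparameters, and we do not claim that their trajectories are attracting. We leave open GD with $\beta\gg\eta L$, and discrete FAMO with decay much larger than $\eta$.

## A Proof of Lemma 1

Write $\theta=(x,y_1,\dots,y_{K-1})$. On $[x_t,x_{t+1}]$, with $p=(x-x_t)/s_t$, put
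$$f_i(x)=\ell_{t,i}+s_ta_{t,i}\,p+s_t(a_{t+1,i}-a_{t,i})(p^3-p^2).$$
To the left of $x_1$, let $f_i'$ be zero up to $x_1-h$ and linear from there to $f_i'(x_1)=a_{1,i}$. Then $f_i$ is $C^1$, with $f_i(x_t)=\ell_{t,i}$ and $f_i'(x_t)=a_{t,i}$. Its derivative is $4B/h$-Lipschitz, and its values are within $Bh$ of $[\inf_t\ell_{t,i},\sup_t\ell_{t,i}]$.

For $j<K$, let $b_{ij}$ be piecewise linear, constant to the left of $x_1$, with $b_{ij}(x_t)=B(\mathbb I\{i=j\}-v_{t,j})$. It is bounded by $B$ and is $B/h$-Lipschitz. With $S(y)=h\sin(y/h)$, define
$$l_i(\theta)=f_i(x)+\sum_{j<K}\int_x^{x+S(y_j)}b_{ij}(x')\,dx'.$$
Each integral has absolute value at most $Bh$. Its gradient in $(x,y_j)$ is
$$\big(b_{ij}(x+S(y_j))-b_{ij}(x),\ \ b_{ij}(x+S(y_j))\,S'(y_j)\big).$$
The coordinatewise Lipschitz constants of this gradient are bounded by the entries of $\frac Bh\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so it is $3B/h$-Lipschitz. This proves the smoothness and range claims.

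At $\theta_t$ the integrals vanish, and for $q\in\Delta$,
$$G_tq=\big(\langle q,a_t\rangle,\ B(q_1-v_{t,1}),\dots,B(q_{K-1}-v_{t,K-1})\big).$$
Taking $q=v_t$ gives the formula for $G_tv_t$. Finally,
$$\langle v_t,a_t\rangle=\langle q,a_t\rangle-\sum_{j<K}(q_j-v_{t,j})(a_{t,j}-a_{t,K}),$$
so Cauchy–Schwarz gives $|\langle v_t,a_t\rangle|\le\sqrt{4K-3}\,\|G_tq\|$. ∎

## B Proof of Theorem 1

**Setup.** Put $\kappa=\rho/12$. For small $c_0$ there is an even integer $m\ge2$ with $\kappa/(2\delta)\le m\le\kappa/\delta$. Steering first to $v^+$ and then to $v^-$ with tiny loss changes shows that $n\delta\ge\rho-2\kappa$. Hence $m\le n$.

Let $E=2ns\varepsilon M$, and let $\phi_j=4\min\{j,m-j\}/m^2$ for $0\le j\le m$. Then
$$\phi_0=\phi_m=0,\qquad\sum_j\phi_j=1,\qquad\phi_j\le2/m,\qquad|\phi_{j+1}-\phi_j|=4/m^2.$$
Choose $i$ with $|v_i^+-v_i^-|=\rho$. For $\sigma\in\{+,-\}$, set
$$k^\sigma=\frac{e_i-v_i^{-\sigma}\mathbf 1}{v_i^\sigma-v_i^{-\sigma}}.$$
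Then $\langle v^\sigma,k^\sigma\rangle=1$, $\langle v^{-\sigma},k^\sigma\rangle=0$ and $\|k^\sigma\|_\infty\le1/\rho$.

**The history.** Let $\ell_1=\ell^*$ and $\ell_{t+1}=\ell_t+sa_t$, where $a_t$ is chosen after the rule outputs $v_t$. Play rounds with $\sigma=+,-,+,\dots$. At the start of a round, let $g=\ell_t-\ell^*$ and $H=\langle v^\sigma,g\rangle k^\sigma-g$, so that $\langle v^\sigma,H\rangle=0$. The round has two phases.

1. *Steer.* Use $a_t=-\varepsilon d^\sigma(v_t)$ until $\|v_t-v^\sigma\|_1\le\kappa$.
2. *Refill.* For the next $m$ steps, indexed by $j=0,\dots,m-1$, use
$$a_t=-\varepsilon\Big[\big(1-\tfrac jm\big)d^\sigma(v_t)+\tfrac jm\,d^{-\sigma}(v_t)\Big]+\frac{\phi_j}{s}\big(H-\langle v_t,H\rangle\mathbf 1\big).\tag{6}$$

In both phases $\langle v_t,a_t\rangle=-\varepsilon$.

**The history is bounded.** We prove by induction that each round starts at a time allowed in item 3 of Definition 1, with
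$$|\langle v^\sigma,g\rangle|\le2E,\qquad\|g\|_\infty\le4E/\rho.\tag{7}$$
This holds initially, since $t=1$ and $g=0$. Given (7), we have $\|H\|_\infty\le6E/\rho$. By (3), we may assume $6E/\rho\le R$.

During the first $n$ steering steps the losses move by at most $E/2$, so they stay in $Q$. Steering therefore ends within $n$ steps. The whole round has at most $2n$ steps, and its terms proportional to $\varepsilon$ move the losses by at most $E$ in total.

Throughout the refill and at its end, $\|v_t-v^\sigma\|_1\le\kappa+m\delta\le\rho/6$. Thus the next round starts at an allowed time. Also $|\langle v_t,H\rangle|\le(\rho/6)\|H\|_\infty\le E$ during the refill. At every time in the round we can therefore write
$$\ell_t-\ell^*=(1-p)\,g+p\,\langle v^\sigma,g\rangle k^\sigma+\mathrm{err},\qquad\|\mathrm{err}\|_\infty\le2E,$$
where $p\in[0,1]$ is the sum of the $\phi_j$ used so far. Since $\rho\le1$, this gives $\|\ell_t-\ell^*\|_\infty\le6E/\rho$, so the history stays in $Q$.

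At the end of the round, $p=1$. The new offset $g'$ satisfies $|\langle v^{-\sigma},g'\rangle|\le2E$ and $\|g'\|_\infty\le2E/\rho+2E\le4E/\rho$. This is (7) for the next round.

**The history is smooth.** Since $\varepsilon M\le E/(2ms)$,
$$\|a_t\|_\infty\le\varepsilon M+\frac{4\|H\|_\infty}{ms}\le\frac{25E}{\rho ms}.$$
At $j=0$, formula (6) is this round's steering formula, and at $j=m$ it is the next round's. Consecutive slopes thus differ by a change of at most one in $j$ and at most $\delta\le1/m$ in $v$. Hence
$$\|a_{t+1}-a_t\|_\infty\le\frac{3\varepsilon M}m+\frac{10\|H\|_\infty}{m^2s}\le\frac{62E}{\rho m^2s}.$$

**The instance.** Apply Lemma 1 with $x_t=ts$, $h=ms$ and $B=62E/(\rho ms)$. With constants depending only on $K,\rho,M$, the gradients are $O(n\delta^2\varepsilon/s)$-Lipschitz and all loss vectors are within $O(ns\varepsilon)$ of $\ell^*$. For small $c_0$, condition (3) gives Assumption 1.

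Start the method at $x_1e_1$. By induction, it observes $\ell_1,\dots,\ell_t$, outputs $v_t$, receives the gradient $-\varepsilon e_1$, and moves to $x_{t+1}e_1$. Lemma 1 bounds the gap. For GD, take $s=\eta\varepsilon$ and $\varepsilon^2=c_0R/(\eta n)$. ∎

## C Proof of Theorem 2

All constants below depend only on the fixed parameters, and $\beta$ is smaller than such a constant.

**Slowness.** If $\beta\gamma\le1$, then (1) gives $\|y_{t+1}\|\le(1-\beta\gamma)\|y_t\|+2K\beta$. Hence $\gamma\|y_t\|\le\max\{\gamma\|y_1\|,2K\}$, and
$$\|y_{t+1}-y_t\|\le M_0\beta,\qquad M_0=4K+\gamma\|y_1\|.$$
Softmax is 1-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, because
$$\|J(v)x\|_1=\sum_iv_i|x_i-\langle v,x\rangle|\le\Big(\sum_i v_ix_i^2\Big)^{1/2}\le\|x\|_\infty.$$
So the rule is $M_0\beta$-slow.

**Choice of targets.** Let $\ell^*=\frac C2\mathbf 1$. For $\alpha<\infty$, the map $-\psi(\cdot,\ell)$ is the gradient on $\mathbf 1^\perp$ of
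$$y\mapsto K\alpha\log\sum_i\exp\frac{\log c_i(\ell)-y_i}{\alpha}+\frac\gamma2\|y\|^2,$$
which is convex and coercive there. Thus $\psi(\cdot,\ell^*)$ has a zero $y^0$, and
$$\langle y-y',\psi(y,\ell)-\psi(y',\ell)\rangle\le0.\tag{8}$$
For $\alpha=\infty$ we have $\psi=-\gamma y$, and both facts hold with $y^0=0$.

Choose distinct $y^\pm\in\mathbf 1^\perp$ near $y^0$, put $v^\pm=\mathrm{softmax}(y^\pm)$, and choose a small $R\le C/4$, so that:

- $\|\psi(y^\pm,\ell)\|\le1/8$ for all $\ell\in Q$;
- $\rho=\|v^+-v^-\|_\infty$ is at most every entry of $v^+$ and $v^-$;
- whenever $\ell_t,\ell_{t+1}\in Q$ and $b=\ell_t-\ell_{t+1}$ is positive, $\|\hat u_t-Kb/\|b\|_1\|\le1/8$.

The first two follow from continuity. For the third, the mean value theorem gives $u_{t,i}/b_i=1+O(R/C)$.

The weights $v_1$ and all weights within $\rho/6$ of $v^+$ or $v^-$ form a compact subset of the open simplex. Their logits are therefore within some distance $D_1$ of both $y^+$ and $y^-$.

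**Steerability.** Let $\kappa=\rho/12$. For weights $v$ whose logits satisfy $\|y-y^\pm\|\le D_1$, define
$$\zeta^\pm(v)=\frac{y-y^\pm}{2\max\{\|y-y^\pm\|,\kappa\}}.$$
This is Lipschitz in $v$ on that compact set. Extend each coordinate to a Lipschitz function $\Delta\to[-\frac12,\frac12]$, and set
$$d^\pm(v)=\frac{\mathbf 1+\zeta^\pm(v)}{\langle v,\mathbf 1+\zeta^\pm(v)\rangle}.$$
Item 2 of Definition 1 holds for some $M$.

Let $x_t=y_t-y^\pm$ satisfy $\kappa\le\|x_t\|\le D_1$, and let $\ell_t-\ell_{t+1}$ be a positive multiple of $d^\pm(v_t)$. Then $\Pi\hat u_t$ is within $1/8$ of $x_t/(2\|x_t\|)$. By (8),
$$\langle x_t,\psi(y_t,\ell_t)-\Pi\hat u_t\rangle\le\big(\tfrac18+\tfrac18-\tfrac12\big)\|x_t\|=-\tfrac14\|x_t\|.$$
For $\beta\le\kappa/(4M_0^2)$, it follows that
$$\|x_{t+1}\|^2\le\|x_t\|^2-\tfrac\beta2\|x_t\|+\beta^2M_0^2\le\big(\|x_t\|-\tfrac\beta8\big)^2.$$
Within $n=\lceil8D_1/\beta\rceil$ steps we reach $\|x_t\|\le\kappa$, and hence $\|v_t-v^\pm\|_1\le\kappa$. The rule is $n$-steerable.

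**Part (a).** We have $n=\Theta(1/\beta)$ and $n\delta^2=O(\beta)$. Theorem 1 gives the floor $\Omega(\beta/\eta)$, and (2) gives the upper bound.

For the term $1/(\eta T)$, let all tasks equal one function $f$ on $\mathbb R$, and start at $0$. Put $\varepsilon^2=C/(4\eta T)$. Let $f'=-\varepsilon$ on $[0,\eta\varepsilon T]$, and let $f'$ return linearly to zero over a length $\varepsilon/L$ on each side. The total drop is $C/4+\varepsilon^2/L\le C/2$, so a suitable additive constant gives Assumption 1. The gap equals $\varepsilon$ for $T$ steps. The larger of the two lower bounds is at least half their sum.

**Part (b).** With $s=\eta\varepsilon/(\varepsilon+\varepsilon_0)$, we have $ns\varepsilon=O(\eta\varepsilon/\beta)$ and $n\delta^2\varepsilon/s=O(\beta(\varepsilon+\varepsilon_0)/\eta)$. Thus (3) holds when $c_1$ is small and $\varepsilon$ is a small constant times $\min\{\beta/\eta,\eta L/\beta\}$. ∎

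## D Proof of Theorem 3

**Part (a).** The open simplex is convex, so $\omega=-dD$ for a function with $D(\bar v)=0$. Integrating along the segment from $\bar v$ to $v=\bar v+x$ gives
$$D(v)=\int_0^1p\,\langle x,\Sigma(\bar v+px)^+x\rangle\,dp\ge0.$$
Since $\Sigma^+\dot v=\Pi\dot\ell$, we have $\langle\bar v-v,\dot\ell\rangle=\omega_v(\dot v)=-\dot D$. In particular, the regret against $\bar v$ is at most $D(v(0))$. Moreover,
$$\|Gv\|^2=-\langle v,\dot\ell\rangle=-\frac d{dt}\big(\langle\bar v,\ell\rangle+D(v)\big),$$
and integration proves the claim.

**Part (b), the weight loop.** By Stokes' theorem, some loop has $\oint\omega>0$. Repeating it gives unbounded regret. Attach segments to $\bar v$ and to $v(0)$, each traversed in both directions. This gives a loop based at $\bar v$ with the same integral. Parametrize it smoothly, pausing at the corners and at $\bar v$.

Concatenate its $K$ images under the cyclic shift $\pi$ of the tasks. The form $\omega$ is permutation invariant. After a time shift, we obtain a smooth 1-periodic curve $\Gamma$ with
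$$\Gamma(0)=v(0),\qquad\Gamma(p+1/K)=\pi\Gamma(p),\qquad I:=\oint_\Gamma\omega>0.\tag{9}$$

**The loss loop.** For $x\in\mathbf 1^\perp$, put $A(v)x=\Sigma(v)^+x-\langle v,\Sigma(v)^+x\rangle\mathbf 1$. Then
$$\Sigma Ax=x,\qquad\langle v,Ax\rangle=0,\qquad\langle\bar v,Ax\rangle=\omega_v(x).$$
For a period $P>0$, define
$$v(t)=\Gamma(t/P),\qquad\dot\ell=A(v)\big(\dot v-F(v)\big)-a\mathbf 1.\tag{10}$$
These paths satisfy the weight equation in (4), and $\langle v,\dot\ell\rangle=-a$.

By (9), the integral of $A(v)(\dot v-F(v))$ over a period is fixed by $\pi$, so it is a multiple of $\mathbf 1$. Pairing with $\bar v$ shows that it equals $(I-PI')\mathbf 1$, where $I'=\int_0^1\omega_\Gamma(F(\Gamma))\,dp$. Choose $P$ small enough that $a:=I/P-I'>0$. Then $\ell$ is periodic. Add a constant to make it positive.

**Realization.** We show that any smooth $P$-periodic pair with $\ell>0$, $v\in\Delta$ and $\langle v,\dot\ell\rangle<0$ comes from an instance.

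Put $x(t)=\int_0^t\sqrt{-\langle v,\dot\ell\rangle}\,dt'$ and $\Lambda=x(P)$. Define smooth $\Lambda$-periodic functions by $f(x(t))=\ell(t)$ and $\tilde v(x(t))=v(t)$. Take a circle of circumference $\Lambda$ centered at the origin of $\mathbb R^2$, and let $x$ denote $\Lambda/(2\pi)$ times the polar angle. Near this circle, for small $y\in\mathbb R^K$, set
$$l_i=f_i(x)+y_i-\langle\tilde v(x),y\rangle.$$
These functions are positive on a small neighborhood of the circle in $\mathbb R^{K+2}$. Use a smooth cutoff to make them equal to $1$ outside that neighborhood, without changing them near the circle. Assumption 1 then holds for some $C$ and $L$.

On the circle, $Gq$ has tangential component $\langle q,f'\rangle$, radial component zero, and $y$-component $q-\tilde v$. Since $\langle v,f'\rangle\dot x=\langle v,\dot\ell\rangle=-\dot x^2$, motion along the circle with arc length $x(t)$ solves $\dot\theta=-Gv$. By uniqueness, it is the trajectory of the method.

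Finally, $Gq=0$ would force $q=v$ and then $\dot x=0$, which is impossible. Compactness gives $\min_t\mathcal P(\theta(t))>0$. ∎

## E Proof of Theorem 4

**The form $\omega$.** The logits stay in $\mathbf 1^\perp$, and $dz=J\,d\xi$. So $(z,\lambda)$ obeys the weight equation in (4), with $\Sigma=\beta J^2$ and $F=-\gamma J\xi$.

Direct multiplication gives $J(\mathbf 1/(Kz))=\bar v-z$, and $J^+dz=d\xi$. With $Z_\pm=\sum_ie^{\pm\xi_i}$, it follows that
$$\omega=\frac1{\beta K}\sum_i\frac{d\xi_i}{z_i}=-\frac{Z_+\,dZ_-}{\beta K},\qquad d\omega=-\frac{dZ_+\wedge dZ_-}{\beta K}.$$
If $\xi$ has three distinct entries, then $e^\xi$, $\mathbf 1$ and $e^{-\xi}$ are linearly independent, by the Vandermonde determinant. The differentials $dZ_+$ and $dZ_-$ are then independent on $\mathbf 1^\perp$. Hence $\omega$ is not closed for $K\ge3$. For $K=2$ it is closed, because the simplex is one-dimensional.

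**Part (a).** Write $v=\chi z/\ell$, where $\chi=(\sum_iz_i/l_i)^{-1}$. Then $\langle v,\dot\ell\rangle=\chi\langle z,\dot\lambda\rangle$.

For $K\ge3$, construction (10) gives a periodic pair $(z,\lambda)$ with $z(0)=\bar v$ and $\langle z,\dot\lambda\rangle<0$. Apply the realization in Appendix D to $\ell=e^\lambda$ and $v=\chi z/\ell$.

For $K=2$, we have $\omega_z(F)=-\frac{\gamma}{2\beta}\sum_i\xi_i/z_i\ge0$, because $\xi_2=-\xi_1$ and the positive logit has the larger weight. As in Appendix D,
$$\frac{\|Gv\|^2}\chi=-\langle z,\dot\lambda\rangle=-\frac d{dt}\big(\langle\bar v,\lambda\rangle+D(z)\big)-\omega_z(F).$$
Bounded smooth losses have bounded gradients, so $\dot\lambda$ is bounded and the flow exists for all time. Integrate, using $\chi\le C$ and $D(z(0))=0$.

**Part (b).** Take $\Gamma$ from (9) with $\Gamma(0)=\bar v$. Fix a small $P>0$. For small $\eta$, choose a multiple $N$ of $K$ with $P/2\le\eta N\le P$. Set $z_t=\Gamma((t-1)/N)$, $\xi_t=\Pi\log z_t$, $\lambda_1=0$, and
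$$\lambda_{t+1}-\lambda_t=\frac{\xi_{t+1}-\xi_t+\beta\gamma\xi_t}{\beta z_t}-\frac aN\mathbf 1.$$
Since $J(z)(x/z)=x$ for $x\in\mathbf 1^\perp$, this satisfies (5) exactly. Also $\langle z_t,\lambda_{t+1}-\lambda_t\rangle=-a/N$.

By cyclic symmetry, the first term on the right sums over a period to a multiple of $\mathbf 1$. Let $a$ be that multiple, so that $\lambda_t$ is periodic. Pairing with $\bar v$ gives a Riemann sum for $\oint_\Gamma\omega$ plus a decay term:
$$a=I+O(1/N)+O(\gamma N).$$
The constants here do not depend on $P$, and $\gamma N\le\gamma_0P$. So $a\in[I/2,2I]$ once $P$ is small and $N$ is large. From now on $P$ is fixed.

Put $\ell_t=e^{\lambda_t}$ and $v_t=\chi_tz_t/\ell_t$. Call a sequence *regular* if it is $O(1)$ with increments $O(1/N)$, uniformly in $\eta$ and $\gamma$. Since $\Gamma$ is smooth, $N(\xi_{t+1}-\xi_t)$ is regular. Hence so are $N(\lambda_{t+1}-\lambda_t)$, $\lambda_t$, $v_t$ and $N(\ell_{t+1}-\ell_t)$. The sequence
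$$N\langle v_t,\ell_t-\ell_{t+1}\rangle=\chi_ta+O(1/N)$$
is regular and, for large $N$, bounded away from zero.

Define $s_t=\sqrt{\eta\langle v_t,\ell_t-\ell_{t+1}\rangle}$. Then $Ns_t$ is regular and bounded away from zero. Thus $a_t=(\ell_{t+1}-\ell_t)/s_t$ is regular, and $\langle v_t,a_t\rangle=-s_t/\eta$.

For large $N$, Lemma 1 now applies with constants $B$ and $h$ independent of $\eta$ and $\gamma$. Choose $h$ small enough that $KBh<\inf_{t,i}\ell_{t,i}$, which keeps the losses positive. The resulting $C$ and $L$ are also independent of $\eta$ and $\gamma$. GD moves by $-\eta G_tv_t=s_te_1$, so FAMO follows the prescribed sequence. Finally,
$$\mathcal P(\theta_t)\ge\frac{s_t}{2\sqrt K\,\eta}\ge\frac{Ns_t}{2\sqrt K\,P},$$
which is bounded below by a positive constant. ∎
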